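# Truncated GMRES Trust Region Methods without a Preconditioning Condition: Convergence Threshold and Worst-Case Iteration Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trust region step for $n$ nonlinear equations can be computed by running GMRES until its iterates leave the trust region. Lukšan and Vlček proved global convergence of this method under a condition on the preconditioned Jacobian. We study the method without that condition, assuming exact arithmetic and an exact Jacobian that is bounded, Lipschitz continuous and uniformly nonsingular.

With the usual radius update, the method converges if a Kantorovich-type number is at most $1-\underline\rho$, where $\underline\rho$ is the ratio below which the radius is reduced. This bound is sharp under a restriction on radius enlargement that their parameters satisfy. Above it, the unpreconditioned method can converge to a non-solution from an open set of starting points in the plane.

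If the radius is instead reset in every iteration and halved until the decrease is sufficient, the method always converges. However, for $n\ge3$ and a large scaled initial residual $H$, the worst-case number of iterations needed to halve the residual lies between $(cH)^{2n-1}$ and $(c'H)^{2n-1}$, with $c,c'$ independent of $n$ and $H$. The lower bound holds for Jacobians whose condition numbers are bounded by an absolute constant.

**Keywords**

Nonlinear equations, trust region methods, GMRES, global convergence, worst-case complexity

## 1 Introduction

Consider the equation $f(x)=0$, where $f:\mathcal R^n\to\mathcal R^n$ has a Jacobian matrix $J$ with the following properties for all $x,y\in\mathcal R^n$.

**A1:** $\|J(x)\|\le\overline J$.

**A2:** $\|J(x)-J(y)\|\le\overline L\|x-y\|$.

**A3:** $J(x)$ is nonsingular and $\|J^{-1}(x)\|\le1/\underline J$.

By Hadamard's theorem (Ref.2), a $C^1$ mapping satisfying A3 is a diffeomorphism of $\mathcal R^n$. Hence there is one solution $x^\star$, and $\|x-x^\star\|\le\|f(x)\|/\underline J$. The function $\|f\|^2$ has no other stationary point. We measure nonlinearity by the quantity familiar from the Kantorovich and Mysovskikh theorems,
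$$h(x)=\overline L\,\|f(x)\|/\underline J^2 .$$

Lukšan and Vlček (Ref.1, see also Ref.3) carried the truncation rule of Steihaug and Toint (Refs.4-5) over to GMRES. Their convergence theorem assumes that $B=JC^{-1}$, where $C$ is the preconditioner, is close to the identity. This assumption enters through the inequality
$$|f^TBf|\ge\underline\eta\,\|f\|\,\|Bf\|,\qquad\underline\eta>0,\tag{1.1}$$
which they describe as essential. We ask what their method does when (1.1) is dropped.

Stagnation of GMRES does not by itself answer this question. A zero iterate stays inside the trust region, so the inner iteration simply continues. The general Newton-Krylov theory (Refs.6-8) does not answer it either. For Krylov steps, that theory relies on the inner iteration reducing the residual by a fixed factor, and truncation is designed to stop earlier. Recent work on truncated Krylov methods (Ref.9) concerns minimization, where the first direction is the negative gradient. The convergence of Newton iterations to nonstationary points analysed in Ref.10 involves singular matrices, which A3 excludes. We know of no earlier analysis of the truncated GMRES method without a condition such as (1.1).

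Section 2 treats the radius update of Ref.1. For the parameters used there, convergence is guaranteed when $h(x_1)\le0.9$, and no larger constant suffices. Section 3 shows that a variant with a reset radius converges under A1-A3 alone, and gives an iteration bound with exponent $2n-1$. Section 4 shows that this exponent is exact for every $n\ge3$.

Norms are Euclidean or spectral. At a point $x$ with $f=f(x)\neq0$ and $J=J(x)$, we write
$$P(s)=\|f\|-\|f+Js\|,\qquad\rho(s)=\big(\|f\|-\|f(x+s)\|\big)/P(s).$$
We abbreviate $f(x_i)$ to $f_i$. All algorithms stop if $f_i=0$.

## 2 Trust region methods with the usual radius update

Let $C$ be nonsingular. The GMRES iterate $v_j$ minimizes $\|f+Js\|$ over $C^{-1}\mathrm{span}\{f,Bf,\dots,B^{j-1}f\}$, and $v_0=0$. The residual vanishes after at most $n$ steps. We fix $0\le\overline\omega<1$ and $0<\underline\rho<1/2$. The matrix $C$ and the tolerance $\omega\in[0,\overline\omega]$ may change between outer iterations.

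**Rule 1** (Ref.1) *Let $j$ be the first index with $\|v_j\|\ge\Delta$ or $\|f+Jv_j\|\le\omega\|f\|$. If $\|v_j\|<\Delta$, take $s=v_j$. Otherwise take the point $s$ of the segment $[v_{j-1},v_j]$ with $\|s\|=\Delta$.*

With exact Jacobians, the outer iteration of Ref.1 has the following form.

**Algorithm 1**

*Data:* $0<\beta<1$, $\underline\rho<\overline\rho<1<\overline\gamma$, a point $x_1$ and $\Delta_1>0$.

*Step 1:* Compute $s_i$ by Rule 1 with radius $\Delta_i$, and let $\rho_i=\rho(s_i)$.

*Step 2:* Put $x_{i+1}=x_i+s_i$ if $\rho_i>0$, and $x_{i+1}=x_i$ otherwise.

*Step 3:* Put $\Delta_{i+1}=\beta\|s_i\|$ if $\rho_i<\underline\rho$, and $\Delta_{i+1}=\Delta_i$ if $\underline\rho\le\rho_i\le\overline\rho$. If $\rho_i>\overline\rho$, choose $\Delta_{i+1}\in[\Delta_i,\overline\gamma\Delta_i]$. Increase $i$ and return to Step 1.

Replacing $f(x)$ by $af(x/\lambda)$ and multiplying all radii by $\lambda$, where $a,\lambda>0$, only rescales the iterates and preserves their values of $h$.

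**Lemma 1** *Let $\sigma_j=\|Jv_j\|$ and $s=v_{j-1}+\tau(v_j-v_{j-1})$ with $0\le\tau\le1$. Then $\sigma_{j-1}\le\sigma_j$ and*
$$\|Js\|^2=\sigma_{j-1}^2+\tau^2(\sigma_j^2-\sigma_{j-1}^2),\tag{2.1}$$
$$2\|f\|P(s)\ge\|f\|^2-\|f+Js\|^2=\sigma_{j-1}^2+(2\tau-\tau^2)(\sigma_j^2-\sigma_{j-1}^2).\tag{2.2}$$
*If A2-A3 hold and $s\ne0$, then*
$$P(s)\ge\frac{\underline J^2\|s\|^2}{2\|f\|},\qquad\rho(s)\ge1-\frac{\overline L\|s\|^2}{2P(s)}\ge1-h(x).\tag{2.3}$$

**Proof** The vectors $-Jv_j$ are the orthogonal projections of $f$ on nested subspaces. Thus $Jv_{j-1}$, $J(v_j-v_{j-1})$ and $f+Jv_j$ are mutually orthogonal, which gives (2.1) and (2.2). Since $2\tau-\tau^2\ge\tau^2$, we get $2\|f\|P(s)\ge\|Js\|^2\ge\underline J^2\|s\|^2$. The bound on $\rho$ follows from $\|f(x+s)-f-Js\|\le\overline L\|s\|^2/2$. □

**Theorem 1** *Let A1-A3 hold and let $h(x_1)\le1-\underline\rho$. Then Algorithm 1, with arbitrary nonsingular preconditioners, satisfies*
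$$\|f_{i+1}\|\le\left(1-\underline\rho\min\left\{1-\overline\omega,\ \frac{\underline J^2\Delta_1^2}{2\|f_1\|^2}\right\}\right)\|f_i\|.$$
*In particular, $x_i\to x^\star$.*

**Proof** The norms $\|f_i\|$ do not increase, so (2.3) gives $\rho_i\ge\underline\rho$ for all $i$. Hence $\Delta_i\ge\Delta_1$. An interior step has $P(s_i)\ge(1-\overline\omega)\|f_i\|$. A boundary step has $P(s_i)\ge\underline J^2\Delta_1^2/(2\|f_i\|)$ by (2.3). □

Beyond this range, the radius can shrink in proportion to the first GMRES iterate, so that the second iterate is never computed. For $\mu>0$ define
$$\Theta(\mu)=\max\left\{\beta,\ \frac{2(1-\underline\rho)}{\mu+1-\underline\rho},\ \frac{2\overline\gamma(1-\overline\rho)}{\mu+1-\overline\rho}\right\}.$$
Then $\Theta(\mu)<1$ exactly when $\mu$ exceeds
$$h^\star=\max\{1-\underline\rho,\ (2\overline\gamma-1)(1-\overline\rho)\}.$$
For $C=I$, the first GMRES iterate is $v_1=-d(x)f/\|f\|$, where $d(x)=\|f\|\,f^TJf/\|Jf\|^2$.

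**Lemma 2** *Let $f$ be $C^2$ near a point $\bar x$ at which $f\ne0$, $J$ is nonsingular and $f^TJf=0$. Suppose that the numbers*
$$\mu=\frac{f^TD^2f(f,f)}{\|Jf\|^2},\qquad\nu=1+\mu+\frac{f^TJ^2f}{\|Jf\|^2},$$
*evaluated at $\bar x$, satisfy $\mu>h^\star$ and $0<\nu<1-\Theta(\mu)$. If $x_1$ is close enough to $\bar x$ and $0<\Delta_1\le d(x_1)$, then Algorithm 1 with $C=I$ converges to a point at which $f\neq0$.*

**Proof** (a) Let $0<\Delta\le d(x)$ and $\tau=\Delta/d(x)$. Rule 1 returns $s=-\Delta f/\|f\|$. As $x\to\bar x$, (2.2) and Taylor's formula give, uniformly in $\tau$,
$$P(s)=\frac{2-\tau}{\tau}\,\frac{\Delta^2\|Jf\|^2}{2\|f\|^3}(1+o(1)),\qquad\|f(x+s)\|-\|f+Js\|=\frac{\Delta^2\|Jf\|^2}{2\|f\|^3}(\mu+o(1)).$$
The function $d$ is $C^1$, and its derivative at $\bar x$ in the direction $f/\|f\|$ equals $\nu$.

Choose $\mu'\in(h^\star,\mu)$ and $\nu'>\nu$ with $\nu'<1-\Theta(\mu')$. There is a closed ball $U$ about $\bar x$, containing no zero of $f$, such that for $x\in U$ and $0<\Delta\le d(x)$,
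$$\rho(s)\le1-\frac{\mu'\tau}{2-\tau},\qquad\frac\nu2\Delta\le d(x)-d(x+s)\le\nu'\Delta.\tag{2.4}$$

(b) Suppose $x_i\in U$ and $\Delta_i\le d(x_i)$. For $\rho_0<1$, (2.4) shows that $\rho_i\ge\rho_0$ implies $\tau\le2(1-\rho_0)/(\mu'+1-\rho_0)$. Each of the three cases of Step 3 therefore gives
$$\Delta_{i+1}\le\Theta(\mu')\,d(x_i)<(1-\nu')\,d(x_i)\le d(x_{i+1}).$$
Moreover, $\|x_{i+1}-x_i\|\le(2/\nu)(d(x_i)-d(x_{i+1}))$. By induction, the total distance travelled is at most $2d(x_1)/\nu$ as long as the iterates remain in $U$. Since $d(\bar x)=0$, they never leave $U$ if $x_1$ is close enough to $\bar x$. Hence they converge to a point of $U$. □

**Theorem 2** *Let $h_0>h^\star$ and $\Delta_1>0$. There is a real analytic mapping $f:\mathcal R^2\to\mathcal R^2$ satisfying A1-A3 with $\overline J/\underline J<1+h_0$, and a nonempty open set of points $x_1$ with $h(x_1)<h_0$, from which Algorithm 1 with $C=I$ converges to a point other than $x^\star$.*

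**Proof** Choose $h^\star<\mu<h_0$ and $0<\nu<\min\{\mu,1-\Theta(\mu)\}$. For small $\epsilon>0$ put
$$f(\xi,\zeta)=\big(1+(1+\mu-\nu)\zeta+\mu\epsilon^2(1-\cos(\xi/\epsilon)),\ -\xi\big)^T,\qquad J=\begin{pmatrix}\mu\epsilon\sin(\xi/\epsilon)&1+\mu-\nu\\-1&0\end{pmatrix}.$$
Then A1-A3 hold with $\overline J=1+\mu-\nu+\mu\epsilon$, $\overline L=\mu$ and $\underline J=1-\mu\epsilon$. For small $\epsilon$ we have $\overline J/\underline J<1+h_0$ and $h(0)<h_0$.

At the origin, $f=(1,0)^T$, $Jf=(0,-1)^T$ and $f^TJ^2f=-(1+\mu-\nu)$. So Lemma 2 applies with the chosen $\mu$ and $\nu$. Since $\nu\ne0$, every neighbourhood of the origin meets the open set $\{d>\Delta_1\}$ when $\Delta_1$ is small. Rescaling gives any prescribed $\Delta_1$. □

**Corollary 1** *If $(2\overline\gamma-1)(1-\overline\rho)\le1-\underline\rho$, then $1-\underline\rho$ is the largest bound on $h(x_1)$ that guarantees convergence of Algorithm 1 to $x^\star$ under A1-A3.*

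The values in Ref.1 are $\underline\rho=0.1$, $\overline\rho=0.9$ and $\overline\gamma=2$. The threshold is then $0.9$, and failure occurs with $\overline J/\underline J<2$. The failure also survives $C^2$-small perturbations of $f$, because $d$ changes sign at $\bar x$ and the inequalities in Lemma 2 are strict.

## 3 Trust region methods with a reset radius

Lemma 2 depends on a small radius being passed from one iteration to the next. A known device (see Ref.11) is to start every iteration with a radius bounded away from zero. We combine it with a sufficient decrease test.

**Algorithm 2**

*Data:* A point $x_1$ and $\overline\Delta>0$.

*Step 1:* Put $\Delta=\overline\Delta$.

*Step 2:* Compute $s$ at $x_i$ by Rule 1. If $\rho(s)<\underline\rho$, put $\Delta=\|s\|/2$ and repeat Step 2.

*Step 3:* Put $x_{i+1}=x_i+s$, increase $i$ and return to Step 1.

One iteration uses one Jacobian and one GMRES run. We define the scale-invariant number
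$$H(x)=\max\left\{1,\ h(x),\ \|f(x)\|/(\underline J\,\overline\Delta)\right\}.$$

**Theorem 3** *Let A1-A3 hold. For any starting point and arbitrary nonsingular preconditioners, Step 2 of Algorithm 2 terminates and*
$$\|f_{i+1}\|\le\left(1-\tfrac34\underline\rho(1-\overline\omega^2)\,(22H(x_i))^{1-2n}\right)\|f_i\|.\tag{3.1}$$
*Consequently $x_i\to x^\star$, and the initial residual norm is halved within $(22H(x_1))^{2n-1}/(\underline\rho(1-\overline\omega^2))$ iterations.*

**Proof** (a) Rescale so that $\|f_i\|=\underline J=1$, and put $H=H(x_i)$ and $Q=22H$. Then $\overline L\le H$ and $\overline\Delta\ge1/H$. Let $j^\star\le n$ be the first index at which GMRES meets its tolerance. By (2.2), $1-\overline\omega^2\le\sigma_{j^\star}^2\le1$.

Let $j\le j^\star$ be the largest index with $\sigma_{j-1}\le\sigma_j/Q$. It exists because $\sigma_0=0$. Write $\sigma=\sigma_j$ and $\delta=2\sigma/Q$. Maximality of $j$ gives
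$$\sigma^2\ge(1-\overline\omega^2)\,Q^{2-2n}.\tag{3.2}$$

(b) We show that every radius $\Delta\ge\delta$ produces a step with
$$P(s)\ge\tfrac38\sigma\delta.\tag{3.3}$$
Either $s=v_{j^\star}$ or $\|s\|\ge\delta$. By (2.1), points of the first $j-1$ segments have norm at most $\sigma_{j-1}\le\delta/2$, so $s$ lies on segment $j$ or a later one.

If $s=v_{j^\star}$ or $s$ lies on a later segment, (2.2) gives $2P(s)\ge\sigma^2\ge\sigma\delta$. Otherwise put $D=\sigma^2-\sigma_{j-1}^2\ge\frac34\sigma^2$. Then (2.1) gives $\tau^2D\ge\frac34\delta^2$, and (2.2) gives $2P(s)\ge\tau D\ge\frac34\sigma\delta$.

(c) If such a step is rejected, then (2.3) and $\underline\rho<1/2$ imply
$$\|s\|^2>\frac{P(s)}H\ge\frac{3Q\delta^2}{16H}>4\delta^2.$$
The next radius therefore exceeds $\delta$. The first radius is also at least $\delta$, and every rejection at least halves the radius. Hence a step satisfying (3.3) is accepted. It reduces $\|f\|$ by at least $\frac34\underline\rho\sigma^2/Q$, and (3.2) gives (3.1). The remaining assertions follow because $H(x_i)$ does not increase. □

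For comparison, suppose that GMRES is always run to its tolerance and the last iterate is scaled back into the trust region, in the manner of Refs.6-7. In the scaling above, $P(s)\ge(1-\overline\omega)\|s\|$, so a rejected step has $\|s\|>(1-\overline\omega)/H$. The accepted step then has $P(s)\ge(1-\overline\omega)^2/(2H)$. Thus $O(H)$ iterations halve the residual in every dimension. We now show that truncation can raise this count to the order given by Theorem 3.

## 4 A slowly convergent example

We prescribe the iterates first and then build a mapping through them, as in the worst-case examples of Refs.12-13. The GMRES iterates are controlled by a companion-type matrix, an idea from Ref.14.

The outer iterates will follow a polygon winding around a cylinder with a very small pitch. Successive GMRES iterates grow by a factor of order $q$, which avoids the gap used in Theorem 3. Trial steps beyond the first GMRES segment leave the cylinder and meet a quadratic penalty. At most vertices, an oscillation along the cylinder also rejects all but a fraction $O(1/q)$ of the first segment.

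Let $n\ge3$ and write $x=(z,w_3,\dots,w_n)$ with $z=|z|e^{\mathrm i\theta}$ complex. Put
$$w_2=1-|z|,\qquad w=(w_2,\dots,w_n),\qquad\tilde w=(w_2,\dots,w_{n-1}).$$
For $z\ne0$ we use the orthonormal frame consisting of $e_1=(\mathrm ie^{\mathrm i\theta},0)$, $e_2=(-e^{\mathrm i\theta},0)$ and the coordinate vectors $e_3,\dots,e_n$. Thus $\nabla w_j=e_j$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Choose $M\ge11$ such that $(1+M/\sqrt2)/(3\underline\rho)$ is a power of two. Choose a negative power of two $\eta\le\min\{1/200,\,1/(4M+8)\}$. Let $q$ be a large power of two, and put
$$N=q^{n-1},\qquad\varepsilon=2\pi/N\le2\pi/q^2,\qquad m=\eta q.$$
The symbols $O$ and $o$ refer to $q\to\infty$. They are uniform in $n$ and in the vertex index $k$, but may depend on $\underline\rho$. All statements below assume $q\ge q_0(\underline\rho,\overline\omega)$.

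**Lemma 3** *There is a smooth mapping $f^0:\mathcal R^n\to\mathcal R^n$ such that $Df^0$, $(Df^0)^{-1}$ and $D^2f^0$ are bounded by an absolute constant, and on the circle $w=0$*
$$f^0=-e_1,\qquad Df^0=e_1e_n^T-\sum_{j<n}e_{j+1}e_j^T.$$

**Proof** The orthogonal map of $w$-space given by $e_j\mapsto-e_{j+1}$ for $2\le j<n$ and $e_n\mapsto e_2$ has determinant one. It therefore equals $\exp K$ for a skew-symmetric $K$ with $\|K\|\le\pi$.

Let $G$ preserve $\theta$ and send $w$ to $\exp(\chi(4\|w\|)K)w$. This mapping preserves $\|w\|$ and is the identity for $\|w\|\ge1/2$. Its inverse is obtained by changing the sign of $K$. Hence the first two derivatives of $G$ and $G^{-1}$ have absolute bounds. Let $f^0$ be $G$ followed by multiplication of $z$ by $-\mathrm i$. This multiplication sends $e_1$ to $-e_2$ and $e_2$ to $e_1$, which gives the stated formulas. □

For a real number $\alpha$ define
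$$X(x)=\big((\mathrm i-\alpha)z,\ w_2,\dots,w_{n-1}\big)+\varepsilon e_n,\qquad V=X/\|X\|.$$

**Lemma 4** *There are $\alpha=O(\varepsilon)$, $t=\varepsilon/(1+\eta)+O(\varepsilon^2)$ and vertices $p_0,p_1,\dots$ with the following properties.*

*(i) $p_{k+1}=p_k+\delta_kV(p_k)$, where $\delta_k=t$ if $k\equiv m\pmod{m+1}$ (a long edge), and $\delta_k=t/q$ otherwise (a short edge).*

*(ii) $\|\tilde w(p_k)\|=O(\varepsilon^2)$ and $\ell_k:=\|X(p_k)\|=1+O(\varepsilon^2)$.*

*(iii) $\theta(p_0)=\pi/(4N)$ and $w_n(p_0)=0$. The vertex $p_{k+m+1}$ arises from $p_k$ by adding $\varepsilon$ to $\theta$ and a fixed amount $\varepsilon^2+O(\varepsilon^3)$ to $w_n$.*

**Proof** (a) Treat $\ell=(\ell_0,\dots,\ell_m)\in[1-\varepsilon,1+\varepsilon]^{m+1}$ as a parameter. Put $c_k=1/(q\ell_k)$ for $k<m$ and $c_m=1/\ell_m$, so that $\sum c_k=1+\eta+O(\varepsilon)$. By the contraction principle, the equation
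$$\sum_{k=0}^m\log(1+c_k\xi)=\mathrm i\varepsilon$$
has a unique solution in $|\xi|\le2\varepsilon$. It depends continuously on $\ell$, and $\xi=\mathrm i\varepsilon/\sum c_k+O(\varepsilon^2)$. Define real $t,\alpha$ by $\xi=t(\mathrm i-\alpha)$, and put $\lambda_k=tc_k$. Then $\Lambda:=\sum\lambda_k=\varepsilon+O(\varepsilon^2)$.

(b) Consider $p_{k+1}=p_k+\lambda_kX(p_k)$ for $0\le k\le m$, with $\theta(p_0)$ and $w_n(p_0)$ as in (iii). We have $z_{k+1}=(1+c_k\xi)z_k$, so $z_{m+1}=e^{\mathrm i\varepsilon}z_0$ and $|z_k/z_0|=1+O(\varepsilon^2)$. Choose $|z_0|$ so that $\sum\lambda_kw_2(p_k)=0$. Then $w_2(p_k)=O(\varepsilon^2)$.

For $j=3,\dots,n-1$ in turn, we have $w_j(p_{k+1})=w_j(p_k)+\lambda_kw_{j-1}(p_k)$, and hence $w_j(p_{m+1})=w_j(p_0)$. Choose $w_j(p_0)$ so that $\sum\lambda_kw_j(p_k)=0$. Then
$$\max_k|w_j(p_k)|\le\Lambda\max_k|w_{j-1}(p_k)|.$$
Thus $\|\tilde w(p_k)\|=O(\varepsilon^2)$ uniformly in $n$, and $w_n(p_{m+1})=\varepsilon\Lambda$.

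(c) It follows that $\|X(p_k)\|=1+O(\varepsilon^2)$. So $\ell\mapsto(\|X(p_k)\|)_{k=0}^m$ maps the cube continuously into itself. At a fixed point, which exists by Brouwer's theorem, (i) holds for $k\le m$. The field $X$ is invariant under rotations of $z$ and translations along $e_n$, so the polygon continues as in (iii). □

For $0\le\lambda=O(\varepsilon)$, expansion of $\log(1+\lambda(\mathrm i-\alpha))$ gives
$$\theta(p_k+\lambda X(p_k))=\theta(p_k)+\lambda+O(\varepsilon\lambda^2).\tag{4.1}$$
Each edge therefore increases $\theta$ by $(1+o(1))\delta_k$. It increases $w_n$ by $(1+o(1))\varepsilon\delta_k$. Consequently the phase $\vartheta_k=N\theta(p_k)\bmod2\pi$ lies in $[\pi/4,\pi/4+7\eta]$. Furthermore, two vertices joined by a piece of the polygon of length $S$ satisfy
$$\|p_k-p_{k'}\|\ge\min\{\varepsilon,\ 3S/5\}.\tag{4.2}$$
To see this, compare the $z$-coordinates if the piece turns through an angle of at most $\pi$, and the $w_n$-coordinates otherwise.

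Let $r\in(0,1/4)$ be an absolute constant, to be fixed in Lemma 6. Define $\Psi=\Psi_0-\Pi$, where
$$\Psi_0=\sum_{j=2}^nq^{j-n}w_j+\frac{M\varepsilon}N\sin N\theta,\qquad\Pi=32q\|\tilde w\|^2\chi(q\|\tilde w\|/r).$$
Put
$$T_k=M\varepsilon\cos\vartheta_k,\qquad g_k(y)=1-\frac{\sin y}y+\tan\vartheta_k\,\frac{1-\cos y}y.$$
Our choice of $M$ and $\eta$ gives $T_k\ge7\varepsilon$ and $1\le\tan\vartheta_k\le1.1$. Taylor's formula and the bound $\sin y+\cos y\le\sqrt2$ then yield
$$g_k(y)\le0.6y\ \ (0<y\le0.3),\qquad g_k(y)\ge0.45y\ \ (0<y\le1),\qquad g_k(y)\ge0.58\ \ (y\ge1).\tag{4.3}$$

**Lemma 5** *There are numbers $\varepsilon_k=(1+o(1))\varepsilon$ such that, for $0<\lambda=O(\varepsilon)$,*
$$\Psi(p_k+\lambda X(p_k))-\Psi(p_k)=\lambda\big(\varepsilon_k+T_k-T_kg_k(N\lambda)\big)+o(\lambda^2).$$

**Proof** By (4.1), the sine term contributes $\lambda T_k(1-g_k(N\lambda))+O(\varepsilon^2\lambda^2)$.

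The coordinates $w_3,\dots,w_n$ are affine in $\lambda$. The coordinate $w_2$ is affine up to $O(\lambda^2)$, with slope $O(\varepsilon)$, and its coefficient in $\Psi_0$ is at most $1/q$. Hence the sum in $\Psi_0$ is affine up to $o(\lambda^2)$, with slope $\varepsilon+O(\varepsilon/q)$.

Along the ray, $\tilde w$ has initial value $O(\varepsilon^2)$, slope $O(\varepsilon)$ and remainder $O(\lambda^2)$. So $\Pi$ is affine up to $O(q\varepsilon^2\lambda^2)$, with slope $O(q\varepsilon^3)$. □

We next prescribe the Jacobian at $p_k$. Since $V(p_k)=e_1+O(\varepsilon)$, a rotation within $O(\varepsilon)$ of the identity carries $e_1,\dots,e_n$ to a frame $u_1,\dots,u_n$ with $u_1=V(p_k)$. Let $\lambda_k=\delta_k/\ell_k$. Put $a=\sum a_ju_j$, where $a_j=q^{j-n}$ for $j\ge2$ and
$$a_1=\frac{3t}2\ \text{ if }\delta_k=t,\qquad a_1=\frac{\varepsilon_k+T_k-\frac34T_kN\lambda_k}{\underline\rho\,\ell_k}\ \text{ if }\delta_k=t/q.\tag{4.4}$$
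In both cases $\varepsilon\le a_1=O(\varepsilon)$. By the choice of $M$ and $\eta$, the ratio $a_1/t$ is within five per cent of $3/2$ times a power of two. Therefore
$$2^lt\notin\left(\tfrac34a_1,\tfrac54a_1\right)\quad\text{for every integer }l.\tag{4.5}$$

**Lemma 6** *For a sufficiently small absolute constant $r$, there is a smooth mapping $f$ satisfying A1-A3 with absolute constants $\overline J,\underline J$ and with $\overline L=O(q)$, which has the following properties.*

*(i) For $\|w\|\le r$ we have $f=-e^{-\Psi}V+b$. The term $b$ vanishes outside the balls $\|x-p_k\|<t/(4q)$, and $\|b(x)\|=O(\varepsilon\|x-p_k\|)$ in each such ball.*

*(ii) At every vertex with $w_n(p_k)\le r/2$,*
$$f(p_k)=-e^{-\Psi(p_k)}u_1,\qquad J(p_k)=e^{-\Psi(p_k)}\Big(u_1a^T-\sum_{j<n}u_{j+1}u_j^T\Big).\tag{4.6}$$

**Proof** (a) Let $f^1=-e^{-\Psi}V$. Let $\bar f=-e^{-w_n}\bar V$, where $\bar V$ is $V$ with $\alpha=\varepsilon=0$. Where $\tilde w=0$, direct differentiation gives $\bar V=e_1$ and $D\bar V=\sum_{j<n}e_{j+1}e_j^T$. Thus $\bar f$ and $f^0$ agree to first order on the circle $w=0$.

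In the region $\|w\|\le2r$, with an absolute constant $K_0$, we therefore have
$$\|\bar f-f^0\|\le K_0r^2,\qquad\|D(\bar f-f^0)\|\le K_0r.$$
Since $\Pi=O(1/q)$ and $\|\nabla\Pi\|$ is at most an absolute multiple of $r$, we also have
$$\|f^1-\bar f\|=o(1),\qquad\|D(f^1-\bar f)\|\le K_0r+o(1),\qquad\|D^2f^1\|=O(q).$$
Define $f^2=f^0+\chi(\|w\|/r)(f^1-f^0)$. Everywhere, $Df^2$ differs from $Df^0$ by at most an absolute multiple of $r$ plus $o(1)$. For small $r$, the singular values of $Df^2$ lie between two positive absolute constants. Also $\|D^2f^2\|=O(q)$.

(b) By Lemma 4(ii),
$$DV(p_k)=\sum_{j<n}u_{j+1}u_j^T+O(\varepsilon),\qquad\nabla\Psi_0(p_k)=a+O(\varepsilon),\qquad\nabla\Pi(p_k)=O(q\varepsilon^2).$$
The matrix in (4.6) thus equals $Df^2(p_k)+E_k$ with $\|E_k\|=O(\varepsilon)$. Put
$$b(x)=\sum_k\chi(8q\|x-p_k\|/t)\,E_k(x-p_k),\qquad f=f^2+b,$$
where the sum runs over the vertices with $w_n\le r/2$. The balls are disjoint by (4.2). Hence $\|Db\|=O(\varepsilon)$ and $\|D^2b\|=O(q)$, and all assertions follow. □

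**Theorem 4** *There are an absolute constant $\kappa$ and positive constants $c,H_0$, depending only on $\underline\rho$ and $\overline\omega$, with the following property. For all $n\ge3$, $H\ge H_0$ and $\overline\Delta>0$, there are a smooth mapping satisfying A1-A3 with $\overline J/\underline J\le\kappa$ and a point $x_1$ with $H(x_1)\le H$, for which Algorithm 2 with $C=I$ needs at least $(cH)^{2n-1}$ iterations to halve the residual norm.*

**Proof** Take $f$ from Lemma 6, let $x_1=p_0$, and let $\overline\Delta$ be the number of the form $2^lt$ in $(r/(4q),r/(2q)]$. Rescaling gives any other value of $\overline\Delta$. We show that an iteration starting at a vertex $p_k$ with $w_n(p_k)\le r/2$ ends at $p_{k+1}$. Write $F=\|f(p_k)\|=\exp(-w_n(p_k)+o(1))$.

(a) *The GMRES iterates.* By (4.6), the $j$-th Krylov subspace is spanned by $u_1,\dots,u_j$. For $j<n$ and $s$ in this subspace,
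$$\|f+Js\|^2=F^2\big((1-a^Ts)^2+\|s\|^2\big).\tag{4.7}$$
Hence $v_j=a^{(j)}/(1+\|a^{(j)}\|^2)$, where $a^{(j)}=a_1u_1+\dots+a_ju_j$.

These iterates have relative residual $1-o(1)>\overline\omega$, and $\|v_{n-1}\|\ge1/(2q)>\overline\Delta$. Every trial step therefore reaches the boundary, and the trial radii $\delta$ run downwards through the numbers $2^lt$. By (4.5), each satisfies either $\delta\ge\frac54a_1$ or $\delta\le\frac34a_1<\|v_1\|$.

(b) *Radii $\delta\ge\frac54a_1$ are rejected.* The step lies on a segment $[v_{j-1},v_j]$ with $2\le j<n$ and $\|v_{j-1}\|<\delta$. Since $a_j\le qa_{j-1}$, we have $\|a^{(j)}\|\le2q\|a^{(j-1)}\|\le4q\delta$, and so $a^Ts\le4q\delta^2$. The Hessian of $\Psi_0$ is $O(1)$ and $\varepsilon\le\delta$. Therefore
$$\Psi_0(p_k+s)-\Psi_0(p_k)\le4q\delta^2+O(\delta^2).$$

We also have $0\le u_1^Ts\le a_1\le\frac45\delta$ and $u_n^Ts=0$. The component of $s$ along $u_2,\dots,u_{n-1}$ thus has norm at least $\frac35\delta$. It follows that
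$$\delta/2\le\|\tilde w(p_k+s)\|\le2\delta\le r/q.$$
So $\Pi(p_k+s)\ge8q\delta^2$, whereas $\Pi(p_k)=o(\delta^2)$. Hence $\Psi$ falls by at least $3q\delta^2$. Since $\|b\|=O(\varepsilon^2/q)=o(\delta^2)$, the residual norm increases.

(c) *A long edge is accepted.* For $\delta\le\frac34a_1$ the step is $s=\delta u_1$, and (4.7) gives
$$P(s)/F=a_1\delta-\delta^2/2+o(\delta^2).\tag{4.8}$$
Let $\delta_k=t$. The first radius not covered by (b) is $t$. Its trial point is $p_{k+1}$, and $P(s)/F=(1+o(1))t^2$.

Over a period of $m+1$ edges, $\Psi$ grows by $(1+o(1))\varepsilon^2$, by Lemma 4(iii). By Lemma 5, the short edges contribute at most $m(M+2)\varepsilon t/q\le\varepsilon^2/4$. Since $t<\varepsilon$, we obtain $\rho(s)\ge3/4-o(1)>\underline\rho$.

(d) *The term $b$ is negligible on the first segment.* Let $\delta\le\frac34a_1$ be a positive integer multiple of $t/q$. We claim that $\|b(p_k+\delta u_1)\|=o(\delta^2)$. For $\delta>t/2$, this follows from $\|b\|=O(\varepsilon^2/q)$.

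Suppose that $\delta\le t/2$ and that the trial point lies in the ball about $p_{k'}$. By (4.2), $p_k$ and $p_{k'}$ are joined by short edges only, of total length $O(\delta)$. As $V$ is Lipschitz continuous,
$$p_{k'}=p_k+(k'-k)(t/q)u_1+O(\delta^2).$$
The ball has radius $t/(4q)$ and $\delta^2=o(t/q)$, so necessarily $\delta=(k'-k)t/q$. The trial point is then within $O(\delta^2)$ of $p_{k'}$, and $\|b\|=O(\varepsilon\delta^2)$ there.

(e) *A short edge is accepted, and no longer step is.* Let $\delta_k=t/q$. For the trial radii $t/q\le\delta\le\frac34a_1$, the number $\lambda=\delta/\ell_k$ takes the values $\lambda_k,2\lambda_k,4\lambda_k,\dots$. The increment of $\Psi$ is $O(\varepsilon\lambda)$, so its square is $o(\lambda^2)$. Lemma 5, part (d), (4.4) and (4.8) now give
$$\frac{F-\|f(p_k+s)\|-\underline\rho P(s)}{\lambda F}=T_k\left(\tfrac34N\lambda_k-g_k(N\lambda)\right)+\frac{\underline\rho\lambda}2+o(\lambda).\tag{4.9}$$
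We apply (4.3), noting that $T_kN\ge14\pi$.

- If $N\lambda>1$, then $\delta\le a_1$ gives $\underline\rho\lambda\le\varepsilon+T_k+o(\varepsilon)$. So (4.9) is at most $-0.08T_k+\varepsilon/2+o(\varepsilon)<0$.
- If $2\lambda_k\le\lambda\le1/N$, then (4.9) is at most $-0.075T_kN\lambda+\lambda/4+o(\lambda)<0$.
- If $\lambda=\lambda_k$, then $N\lambda=O(1/q)$, and (4.9) is at least $0.15T_kN\lambda+o(\lambda)>0$.

Thus the first accepted radius is $t/q$, and the new point is $p_{k+1}$.

(f) *Counting.* The algorithm follows the polygon until $w_n$ exceeds $r/2$. During this time the residual norm stays above half its initial value. By Lemma 4(iii), the number of these iterations is at least
$$\frac{mr}{4\varepsilon^2}=\frac{\eta r}{16\pi^2}\,q^{2n-1}.$$
By Lemma 6 and the choice of $\overline\Delta$, we have $H(x_1)\le K_1q$ with $K_1$ independent of $n$ and $q$. Taking the largest power of two $q\le H/K_1$ completes the proof. □

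## 5 Concluding remarks

Theorems 3 and 4 determine the worst case of Algorithm 2, for $n\ge3$ and large $H$, up to a constant in the base of the power. For a fixed sufficiently large $H$, the number of Jacobian evaluations can grow exponentially with $n$, even though the condition numbers stay bounded.

Solving the trust region subproblem exactly in the subspace available at truncation changes none of the four theorems. Such a step has norm at most $\Delta$ and a predicted decrease at least that of Rule 1, which suffices for Theorems 1 and 3. In Lemma 2 the subspace is one-dimensional, so the step is unchanged. In Theorem 4, (4.7) shows that the step becomes $\delta v_j/\|v_j\|$, and part (b) still applies. The failure and the slowdown therefore come from stopping GMRES at its first exit from the trust region.

The negative results concern $C=I$. We do not determine the exact exponent for $n=2$, and we do not treat the smoothed CGS method of Ref.1.
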